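\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\el}{{(\ell)}}

\title{The price of robustness in tree-assisted multiple testing:\\ exact minimax power and an optimal procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling test statistics along a tree of related hypotheses can reveal very weak signals, but it inflates the false discovery rate (FDR) when the tree is misleading. We determine how much of the gain survives if the FDR must be controlled whether or not the tree is helpful. For independent Gaussian statistics with $N$ signals that fill nodes of the tree, we find the exact limit of the minimax power. Robustness creates a barrier on the signal strength that remains even if the ancillary information lists the signals exactly. When the strengths lie within a fixed factor of each other, the barrier is a power of $N$ whose exponent jumps with the FDR level. When they are only bounded below, it is of order $(\log N)^{-3/2}$. When validity is also required for non-Gaussian alternatives, it is of order $(\log N)^{-1/2}$. Both logarithmic barriers have sharp constants. We construct a screening and refining procedure that reaches these boundaries adaptively. It controls the FDR at level $\alpha$ in finite samples for every tree, and among $m$ hypotheses it keeps every Benjamini--Hochberg discovery at level $(1-1/m)\alpha$.
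\end{abstract}

\section{Introduction}

Large studies in genomics and imaging often come with ancillary information about which hypotheses are likely to be true or false together. When this information is right, it can uncover many signals that the Benjamini--Hochberg (BH) procedure \citep{bh95} misses. The analyst can rarely be sure that it is right.

Two families of methods use such information. Covariate-adaptive methods reweight or reorder the individual p-values \citep{lei18,lb19,ih21}. Aggregation methods pool neighboring statistics \citep{zhang11,cao22,li23}. Pooling $n$ statistics lowers the detectable signal strength by a factor of $\sqrt n$. However, a significant pool shows only that some of its members are alternative, so rejecting all of them is unsafe. \citet{xie24} proposed DART2, which screens the nodes of an aggregation tree and then refines them. They set three goals: FDR control under misleading information, no loss relative to BH, and a gain under helpful information. Their theory addresses the first goal asymptotically, for $O(m^r)$ alternatives with $r<(M^{L-1}+1)^{-1}$, where the tree has $L$ layers and at most $M$ children per node. It leaves open how large a gain is compatible with the first two goals.

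This paper answers that question. There are two main results.
\begin{itemize}
\item \textit{The exact price of robustness.} Once the signal nodes can be located, the minimax power of robust procedures converges to $\min\{1,\alpha/\pi_*\}$. Here $\pi_*$ is the largest fraction of nulls that can hide in a set that looks like a set of signals. We compute $\pi_*$ for bounded signal strengths, for unbounded strengths, and for unrestricted alternative distributions. The upper bound holds even for a procedure that is handed the true list of signals.
\item \textit{A procedure that meets all three goals.} It has finite-sample FDR control with no sparsity condition, and it contains the BH rejections at level $(1-1/m)\alpha$. Its power tends to one above the optimal boundary. It needs no knowledge of the number of signals, their strengths, or the layer on which they cluster.
\end{itemize}

Sharp boundaries are known for multiple testing without structure \citep{rab20,acr24} and for detecting the presence of block signals \citep{kou22}. The barrier studied here does not arise in those problems. The closest technical work is \citet{cdrv21}. They used Chebyshev polynomials, duality and tail quantiles to estimate the smallest of $N$ means, and found the rates $(\log N)^{-3/2}$ and $(\log N)^{-1/2}$ up to constants. Our two logarithmic exponents have the same origin as theirs. Our refining stage adapts confidence-band bounds on the null proportion \citep{gw04,bvj20}, and our screening stage uses folds as in \citet{ih21}. Uniform improvements of BH were given by \citet{sg17} and \citet{goe26}. We protect the BH rejections by bounding the false discovery proportions of several sets with one random variable, in the spirit of \citet{xu25}.

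Section~\ref{sec:method} describes the procedure and its finite-sample guarantees. Section~\ref{sec:power} gives the minimax power. Section~\ref{sec:disc} discusses limitations, and the appendix contains all proofs.

\section{Methods}\label{sec:method}

\subsection{Hypotheses and aggregation tree}

We observe independent statistics $T_i\sim N(\theta_i,1)$, $i\in[m]$, with $m\ge2$. The null set is $\Omega_0=\{i:\theta_i\le0\}$ and the alternative set is $\Omega_1=[m]\setminus\Omega_0$. For a rejection set $R$, let $\FDP(R)=|R\cap\Omega_0|/\max\{|R|,1\}$ and $\FDR=\E\,\FDP(R)$. The level $\alpha\in(0,1)$ is fixed. We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard Gaussian density, distribution function and upper tail. For a distribution $G$ of means, $f_G$ and $F_G$ are the density and distribution function of $G*N(0,1)$. Also $x_\pm=\max\{\pm x,0\}$.

The ancillary information is a fixed tree $\{\mathcal A^{(1)},\dots,\mathcal A^{(L)}\}$. Each layer $\mathcal A^\el$ is a partition of $[m]$ into nodes, and each layer refines the next. We number the hypotheses so that every node is an interval. The tree need not be balanced.

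\begin{definition}[Robustness]
A procedure, possibly randomized, is \emph{robust} if $\FDR\le\alpha$ for every $\theta\in\mathbb R^m$. It is \emph{strongly robust} if this remains true when the alternative statistics, still independent, have arbitrary distributions.
\end{definition}

\subsection{Algorithm}

The procedure starts from BH. The screening stage proposes an increasing sequence of candidate sets, one for each layer. The refining stage bounds the number of nulls in each candidate and adds the largest candidate that it can certify. Set
\[
a=\Big(1-\frac1m\Big)\alpha,\quad \lambda=\log\frac{4m^2L}{\alpha},\quad k_0=\min\{m,\lceil\lambda^2\rceil\},\quad J=\max\{2,\lceil\log m\rceil\},\quad q=\frac1{LJ^2}.
\]
Let $c_k=\bar\Phi^{-1}(ak/m)$, with $c_0=\infty$. Let $\hat k$ be the largest $k\le m$ such that at least $k$ statistics are at least $c_k$. Then $B=\{i:T_i\ge c_{\hat k}\}$ is the BH set at level $a$. Define
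\[
K=\max\{\hat k,k_0\},\qquad B^+=\{i:T_i\ge c_K\},\qquad T_i^\circ=\min\{T_i,c_{k_0}\}.
\]
Put $\tilde T=T^\circ$ if $\hat k<k_0$, and $\tilde T=T$ otherwise. If $\hat k\ge k_0$ then $B^+=B$ has $K$ elements, and otherwise $|B^+|<k_0$. In particular, $\tilde T$ and $T$ differ in fewer than $k_0$ coordinates.

\subsubsection*{Screening stage}

Split $[m]$ into the folds $I_j=\{i:i\equiv j \bmod J\}$. For each fold $j$ and layer $\ell$, give every node $A\in\mathcal A^\el$ a Stouffer p-value computed without that fold:
\[
P_A=\bar\Phi\Big(|A\setminus I_j|^{-1/2}\sum_{i\in A\setminus I_j}T_i^\circ\Big),
\]
with $P_A=1$ if $A\subset I_j$. Select the nodes with $P_A\le\hat t$, where
\begin{equation}\label{eq:screen}
\hat t=\max\Big\{t\in[0,q]:\ mt\le q\sum_{A\in\mathcal A^\el}|A|\,I\{P_A\le t\}\Big\}
\end{equation}
is the size-weighted BH threshold \citep{bh97}. Let $U_j^\el$ be the set of $i\in I_j$ that lie in a node selected for fold $j$ on one of the layers $1,\dots,\ell$. This set is independent of the statistics in $I_j$. The candidate on layer $\ell$ is $U^\el=\bigcup_jU_j^\el$.

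\subsubsection*{Refining stage}

For a nonempty set $S$, let $\tilde F_S$ be the empirical distribution function of $\{\tilde T_i:i\in S\}$. We bound the number of nulls in $S$ by
\begin{equation}\label{eq:V}
\hat V(S)=|S|\,\sup\bigg\{G((-\infty,0]):\ \sup_t\Big|\sqrt{F_G(t)}-\sqrt{\tilde F_S(t)}\Big|\le\frac{\sqrt\lambda+\sqrt{k_0}}{\sqrt{|S|}}\bigg\}.
\end{equation}
This is a linear program in $G$. We take the supremum to be $1$ if no $G$ is feasible. For strong robustness we use instead
\begin{equation}\label{eq:Vstrong}
\hat V(S)=\frac{\big(\sqrt{|S|\tilde F_S(t_S)}+\sqrt\lambda\big)^2}{\Phi(t_S)},\qquad\text{where }\Phi(t_S)=\min\Big\{\frac12,\frac{\lambda^2}{|S|}\Big\}.
\end{equation}
In both versions $\hat V(\emptyset)=0$. Layer $\ell$ is \emph{certified} if
\begin{equation}\label{eq:cert}
\sum_{j=1}^J\hat V(U_j^\el)+\big(\sqrt{aK}+\sqrt\lambda\big)^2\le\big(\sqrt a-\sqrt{\lambda/K}\big)_+^2\,\big|U^\el\cup B^+\big|.
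\end{equation}
The output is $R_\alpha=U^\el\cup B^+$ for the largest certified $\ell$. If no layer is certified, $R_\alpha=B$.

\begin{thm}\label{thm:valid}
For every $m\ge2$ and every tree, $R_\alpha$ contains the BH rejections at level $(1-1/m)\alpha$. It is robust when \eqref{eq:V} is used, and strongly robust when \eqref{eq:Vstrong} is used.
\end{thm}

Some reduction of the BH level is needed. At $\theta=0$, BH at level $\alpha$ makes a rejection with probability exactly $\alpha$. A robust procedure that contains it must therefore, almost surely, reject nothing whenever BH rejects nothing.

\section{Minimax Power}\label{sec:power}

We call the tree helpful when the signals fill whole nodes. For $0<\mu\le\bar\mu\le\infty$, let $\Theta=\Theta(n,N,\mu,\bar\mu)$ be the set of $\theta$ such that:
\begin{itemize}
\item $\Omega_1$ has $N$ elements and is a union of nodes from one layer, each of size at least $n$;
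\item $\mu\le\theta_i\le\bar\mu$ on $\Omega_1$, and $\theta_i=0$ elsewhere.
\end{itemize}
The worst-case power of a procedure is $\Pow(R)=\inf_{\theta\in\Theta}\E_\theta|R\cap\Omega_1|/N$. All limits are taken as $m\to\infty$. We use two conditions.
\begin{itemize}
\item[(C1)] $\Theta\neq\emptyset$, $n\to\infty$, $L=m^{o(1)}$, and $N=m^{r+o(1)}$ for some $r\in(0,1)$.
\item[(C2)] $\liminf n\mu^2/\{2\log(m/N)\}>1$.
\end{itemize}
Under (C2), one of the screened candidates nearly equals $\Omega_1$ (Lemma~\ref{lem:screen}). What remains is to certify it.

\subsubsection*{The hidden null fraction}

Let $\Ch_d$ be the Chebyshev polynomial of degree $d$, so that $\Ch_d(x)=\cosh(d\arccosh x)$ for $x\ge1$. We also need a universal constant. For $z\in\mathbb C$, let $\dist(z)$ be the distance from $z$ to $[0,\infty)$, and put $Q(z)=\{1+\dist(z)^2\}/2$. Let $\mathcal U$ be the class of subharmonic functions on $\mathbb C$ that are at most $Q$ everywhere and at most $0$ on $[0,\infty)$. Define
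\begin{equation}\label{eq:kappa}
u(z)=\sup_{v\in\mathcal U}v(z),\qquad \kappa=\lim_{x\downarrow0}\frac{u(-x)}{\sqrt x}.
\end{equation}
Lemma~\ref{lem:obstacle} shows that the limit exists and that $0.877<\kappa<1.118$.

We consider three cases. In each we assume that the limit $\pi_*\in[0,1]$ exists, which is always true along a subsequence.
\begin{itemize}
\item \textit{Case A: robust procedures, bounded strengths.} Here $\bar\mu=o(\sqrt{\log N})$ and $\liminf\bar\mu/\mu>1$. Let $d_N$ solve $2d_N\log(d_N/\bar\mu^2)=\log N$. Assume that $d_N$ tends to infinity or to a non-integer. Set
\[
\pi_*=\lim\ \Ch_{\lfloor d_N\rfloor}\Big(\frac{\bar\mu+\mu}{\bar\mu-\mu}\Big)^{-2}.
\]
\item \textit{Case B: robust procedures, $\bar\mu=\infty$.} Set
\[
\pi_*=\lim\ \Big\{\cosh\Big(\frac\kappa2\sqrt\mu\,(\log N)^{3/4}\Big)\Big\}^{-2}.
\]
\item \textit{Case C: strongly robust procedures, $\bar\mu=\infty$.} Set $\pi_*=\lim\exp(-\mu\sqrt{2\log N})$.
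\end{itemize}
Let $\Pow^*$ be the supremum of $\Pow(R)$ over the procedures allowed in the case at hand. The procedure $R_\alpha$ uses \eqref{eq:V} in Cases A and B, and \eqref{eq:Vstrong} in Case C.

\begin{thm}\label{thm:main}
Assume (C1) and (C2). In each of the three cases,
\[
\Pow^*\longrightarrow\min\{1,\alpha/\pi_*\},
\]
where $\alpha/0=\infty$. If $\pi_*<\alpha$, then $\Pow(R_\alpha)\to1$. The bound $\limsup\Pow^*\le\alpha/\pi_*$ holds without (C2), and it holds even if $\Theta$ is restricted to a single known set $\Omega_1$.
\end{thm}

The last statement shows that the barrier is not specific to trees. It applies to covariates, graphs, or any other fixed information about where the signals lie. When $\pi_*\ge\alpha$, the limit is attained by running a procedure at a level near $\pi_*$ with probability near $\alpha/\pi_*$. Such randomization is a known feature of FDR-optimal rules \citep{nw23}.

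The next result shows that (C2) cannot be relaxed. It is a node-level form of the known boundary for sparse sequences \citep{acr24}.

\begin{thm}\label{thm:locate}
Assume (C1). Suppose that all nodes of some layer have size $n$ and that $n$ divides $N$. If $\limsup n\mu^2/\{2\log(m/N)\}<1$, then $\Pow^*\to\alpha$.
\end{thm}

\subsubsection*{Consequences for aggregation}

Write $a_\alpha=\arccosh(\alpha^{-1/2})$. Applying the two theorems along subsequences gives a sharp boundary.

\begin{cor}\label{cor:boundary}
Assume (C1), with $n$ dividing $N$ and all nodes of some layer of size $n$. Let
\[
\mu_*=\max\bigg\{\sqrt{\frac{2\log(m/N)}n},\ \rho_N\bigg\},\qquad
\rho_N=\begin{cases}(2a_\alpha/\kappa)^2(\log N)^{-3/2}&\text{in Case B},\\[2pt] \log(1/\alpha)\,(2\log N)^{-1/2}&\text{in Case C}.\end{cases}
\]
If $\liminf\mu/\mu_*>1$, then $\Pow(R_\alpha)\to1$. If $\limsup\mu/\mu_*<1$, then $\limsup\Pow^*<1$.
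\end{cor}

Thus robustness costs nothing to first order until the node size reaches $2\log(m/N)/\rho_N^2$, and larger nodes do not lower the boundary. The critical size is of order $(\log m)^4$ in Case B and $(\log m)^2$ in Case C.

Case A shows how the barrier falls when the strengths are more alike. If $\bar\mu$ is a fixed constant, then $d_N\sim\log N/(2\log\log N)$, and the barrier is
\[
\bar\mu\,a_\alpha^2\Big(\frac{\log\log N}{\log N}\Big)^2.
\]
Now let $\bar\mu=b\mu$ for a fixed $b>1$, and let $\mu=N^{-\gamma}$ with $\gamma>0$ and $1/(4\gamma)$ not an integer. Then $d_N\to1/(4\gamma)$, so under (C1) and (C2) the minimax power is a step function of $\gamma$:
\[
\Pow^*\longrightarrow\min\bigg\{1,\ \alpha\,\Ch_{\lfloor1/(4\gamma)\rfloor}\Big(\frac{b+1}{b-1}\Big)^2\bigg\}.
\]
The barrier has order $N^{-1/(4d)+o(1)}$, where $d$ is the least integer with $\alpha\,\Ch_d\{(b+1)/(b-1)\}^2\ge1$. The FDR level therefore enters the exponent. For strengths within a factor of two, the exponent is $1/4$ at $\alpha=0.2$ and $1/8$ at $\alpha=0.05$.

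\section{Discussion}\label{sec:disc}

A robust aggregation method has two tasks: to locate the signals, and to rule out that nulls are hidden among them. The tree helps with the first task, and larger nodes help more. The difficulty of the second task depends on the total number of signals and on how their strengths vary. The bound \eqref{eq:V} handles this task by using the whole empirical distribution of the screened statistics.

The results have limitations. They assume independence and known variances. The power statements are asymptotic and take the null means to be zero, although validity allows negative means. We have not treated $\bar\mu$ of order $\sqrt{\log N}$, the critical window in (C2), or integer limits of $d_N$. The constant $\kappa$ is characterized by \eqref{eq:kappa}, but we have no closed form for it. Finally, the constants in the procedure were chosen to keep the proofs short. It will often return the BH set at moderate $m$, and we report no numerical experiments.

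\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}

\subsection{Proofs of main theorems}

The letter $C$ denotes constants that do not depend on $m$. We first state four lemmas, which are proved in Section~\ref{app:lemmas}. The first is standard; for part (a) see \citet{br08}.

\begin{lem}\label{lem:basic}
(a) If $\P(\xi\le x)\le x$ for all $x\ge0$ and $g\ge0$ is nonincreasing, then $\E[I\{\xi\le g(\xi)\}/g(\xi)]\le1$, with $0/0=0$.

(b) Let $X(t)$ count how many of $k$ independent random variables are at most $t$. For fixed $t$, the bound $|\sqrt{X(t)}-\sqrt{\E X(t)}|\le\sqrt\lambda$ fails with probability at most $2e^{-\lambda}$. If the variables have continuous distributions, the probability that it fails for some $t$ is at most $2ke^{-\lambda}$.
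\end{lem}

\begin{lem}\label{lem:screen}
Assume (C1) and (C2). Take any sequence $\theta\in\Theta$, and let $\ell_0$ be a layer as in the definition of $\Theta$. Then the symmetric difference of $U^{(\ell_0)}$ and $\Omega_1$ has size $o_P(N)$.
\end{lem}

\begin{lem}\label{lem:hide}
In Case A or B, let $\eta=N^{-1+o(1)}$. Uniformly over distributions $G$ on $\{0\}\cup[\mu,\bar\mu]$ and $G'$ on $\mathbb R$ with $\sup_t|\sqrt{F_G(t)}-\sqrt{F_{G'}(t)}|\le\sqrt\eta$,
\[
G'((-\infty,0])\le G(\{0\})+\pi_*\int_{\theta>0}e^{-\theta^2/4}\,dG(\theta)+o(1).
\]
\end{lem}

\begin{lem}\label{lem:decoy}
Suppose $\pi_*>0$. There are distributions $G$ on $[\mu,\bar\mu]$ and densities $f'=\pi_m\phi+(1-\pi_m)f_1$ such that $\pi_m\to\pi_*$, $\int|f'-\phi|\to0$, and the $N$-fold products of $f_G$ and $f'$ have total variation distance $o(1)$. In Cases A and B, $f_1$ is a mixture of $N(\theta,1)$ densities with $\theta>0$. In Case C it is some probability density.
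\end{lem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:valid}}]
Containment holds because $B\subset B^+$. Write each $T_i$ as a nonincreasing function of a uniform variable $\xi_i$, with the $\xi_i$ independent and $\xi_i=\bar\Phi(T_i-\theta_i)$ on $\Omega_0$. Define
\[
Z=\frac1K\sum_{i=1}^mI\{\xi_i\le aK/m\}.
\]
Since $K$ is nonincreasing in each $\xi_i$, Lemma~\ref{lem:basic}(a) gives $\E Z\le a$. Since $\theta_i\le0$ on $\Omega_0$,
\begin{equation}\label{eq:Z}
|B^+\cap\Omega_0|\le KZ.
\end{equation}

Let $\mathcal E$ be the event that the bound in Lemma~\ref{lem:basic}(b) holds for $\{\xi_i:i\in[m]\}$ at all $t$, and also for $\{T_i:i\in S\}$ for every nonempty $S=U_j^\el$. For these sets we require it at all $t$ when \eqref{eq:V} is used, and at $t_S$ when \eqref{eq:Vstrong} is used. The expectations are taken with $S$ held fixed. Conditioning on the statistics outside $I_j$ and summing over $j$ and $\ell$ gives
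\[
\P(\mathcal E^c)\le2m(L+1)e^{-\lambda}\le\alpha/m.
\]
On $\mathcal E$, each such $S$ satisfies $|S\cap\Omega_0|\le\hat V(S)$. For \eqref{eq:V}, the empirical distribution of $\{\theta_i:i\in S\}$ is feasible, because passing from $T$ to $\tilde T$ changes the square root of a count by at most $\sqrt{k_0}$. For \eqref{eq:Vstrong}, we have $\tilde T_i\le T_i$, and the expected number of $T_i\le t_S$ is at least $|S\cap\Omega_0|\Phi(t_S)$.

Let $\mathcal C$ be the event that some layer is certified. On $\mathcal E$ we have $|\sqrt{KZ}-\sqrt{aK}|\le\sqrt\lambda$. Hence, on $\mathcal C\cap\mathcal E$, \eqref{eq:cert} and \eqref{eq:Z} give
\begin{equation}\label{eq:onC}
\FDP(R_\alpha)\le\big(\sqrt a-\sqrt{\lambda/K}\big)_+^2\le Z.
\end{equation}
On $\mathcal C^c\cap\{\hat k\ge k_0\}$, the output is $B=B^+$, and $\FDP(B)\le Z$ by \eqref{eq:Z}.

It remains to treat $\mathcal D=\mathcal C^c\cap\{\hat k<k_0\}$. The event $\{\hat k<k_0\}$ is determined by $T^\circ$, and on it all terms of \eqref{eq:cert} are functions of $T^\circ$. So $\mathcal D$ is determined by $T^\circ$. Condition on a value of $T^\circ$ in $\mathcal D$. The statistics in $B^+$ are then independent, each conditioned to be at least $c_{k_0}$. For a null $i\in B^+$, log-concavity of $\bar\Phi$ shows that $\xi_i'=\bar\Phi(T_i)/\bar\Phi(c_{k_0})$ is conditionally super-uniform. Moreover, $i\in B$ exactly when $\xi_i'\le\hat k/k_0$. Lemma~\ref{lem:basic}(a) gives
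\[
\E\{\FDP(B)\mid T^\circ\}\le|B^+\cap\Omega_0|/k_0\qquad\text{on }\mathcal D.
\]
By \eqref{eq:Z}, $\E\{\FDP(B);\mathcal D\}\le\E(Z;\mathcal D)$. Adding the three contributions, $\FDR\le\E Z+\P(\mathcal E^c)\le\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Upper bound.} We begin with a general observation. Draw the configuration from a prior, and let $l_i$ be the posterior probability that $i$ is null. Let $p\in(0,1]$, and suppose that $Y_\epsilon=|\{i:l_i<p-\epsilon\}|=o_P(N)$ for every $\epsilon>0$. If $R$ controls the FDR at every configuration drawn, then for each $\gamma>0$,
\[
\alpha\ge\E\frac{\sum_{i\in R}l_i}{\max\{|R|,1\}}\ge(p-\epsilon)\,\E\Big\{\Big(1-\frac{Y_\epsilon}{\gamma N}\Big)_+;\ |R|\ge\gamma N\Big\}.
\]
Therefore
\begin{equation}\label{eq:bayes}
\limsup\P(|R|\ge\gamma N)\le\alpha/p.
\end{equation}

We may assume $\pi_*>0$. Fix the alternative set $S$ of one member of $\Theta$, and take $G$ and $f'$ from Lemma~\ref{lem:decoy}. Put $\theta_i=0$ outside $S$. Independently for each $i\in S$, put $\theta_i=0$ with probability $\pi_m$, and otherwise let $i$ be an alternative whose statistic has density $f_1$. This is a mixture of configurations at which $R$ must control the FDR. Here $l_i=1$ outside $S$, and $l_i=\pi_m\phi(T_i)/f'(T_i)$ on $S$. The latter tends to $\pi_*$ in probability, because $\int|f'-\phi|\to0$. So \eqref{eq:bayes} holds with $p=\pi_*$.

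Now draw $\theta_i$ independently from $G$ on $S$ instead. Then $\theta\in\Theta$, and the law of the data changes by $o(1)$ in total variation. Under this prior,
\[
\Pow(R)\le\gamma+\P(|R|\ge\gamma N)\le\gamma+\alpha/\pi_*+o(1).
\]
Letting $\gamma\downarrow0$ proves the upper bound.

\textbf{Power of $R_\alpha$.} Suppose $\pi_*<\alpha$, and take any sequence $\theta\in\Theta$. We work on $\mathcal E$. We claim that every $S=U_j^{(\ell_0)}$ with $|S|\ge N/J^2$ satisfies, uniformly,
\begin{equation}\label{eq:Vbound}
\hat V(S)\le|S\cap\Omega_0|+\pi_*\sum_{i\in S\cap\Omega_1}e^{-\theta_i^2/4}+o(|S|).
\end{equation}
In Cases A and B, apply Lemma~\ref{lem:hide} with $G$ the empirical distribution of the means in $S$, with $G'$ any feasible point of \eqref{eq:V}, and with $\eta=4(\sqrt\lambda+\sqrt{k_0})^2J^2/N$. In Case C, we have $t_S\le-\{1-o(1)\}\sqrt{2\log N}$, so truncation does not affect the count at $t_S$. Uniformly in $\theta\ge\mu$,
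\[
\Phi(t_S-\theta)/\Phi(t_S)\le e^{-\theta|t_S|}\le\pi_*e^{-\theta^2/4}+o(1).
\]
The expected count is at most $\lambda^2$, so the numerator of \eqref{eq:Vstrong} exceeds it by at most $O(\lambda^{3/2})$. Dividing by $\Phi(t_S)=\lambda^2/|S|$ gives \eqref{eq:Vbound}.

The folds with $|S|<N/J^2$ contribute $o(N)$ in total, since on $\mathcal E$ both versions satisfy $\hat V(S)\le C(|S|+\lambda)$. By Lemma~\ref{lem:screen},
\begin{equation}\label{eq:Vtotal}
\sum_j\hat V(U_j^{(\ell_0)})\le\pi_*\sum_{i\in\Omega_1}e^{-\theta_i^2/4}+o_P(N).
\end{equation}
Either $K=k_0$ or $K\le N+(\sqrt{aK}+\sqrt\lambda)^2$. Hence $K\le CN$, and $c_K\ge\bar\Phi^{-1}(CN/m)\to\infty$. As $c\to\infty$ we have $\sup_{\theta>0}e^{-\theta^2/4}\bar\Phi(c-\theta)\to0$. So the indices in $B^+$ contribute $o_P(N)$ to the sum in \eqref{eq:Vtotal}.

Let $Y=|\Omega_1\setminus B^+|$. On layer $\ell_0$, the left side of \eqref{eq:cert} is at most $\pi_*Y+\alpha K+o_P(N)$. By Lemma~\ref{lem:screen}, the right side is at least $\alpha(Y+K)-o_P(N)$. Fix $\epsilon>0$. If $Y\ge\epsilon N$, then layer $\ell_0$ is certified, except on an event of probability $o(1)$. The candidates are nested, so $R_\alpha\supset U^{(\ell_0)}$ misses $o_P(N)$ signals. If $Y<\epsilon N$, then $R_\alpha\supset B$ misses at most $\epsilon N+k_0$ signals. Thus $\Pow(R_\alpha)\to1$.

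\textbf{The remaining range.} If $\alpha\le\pi_*<1$, fix $\alpha'\in(\pi_*,1)$. Run $R_{\alpha'}$ with probability $\alpha/\alpha'$, and otherwise reject nothing. This controls the FDR at level $\alpha$, and its worst-case power tends to $\alpha/\alpha'$. Let $\alpha'\downarrow\pi_*$. If $\pi_*=1$, reject everything with probability $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:locate}}]
Form $N/n$ disjoint groups of $\lfloor m/N\rfloor$ nodes of size $n$. In each group choose one node uniformly, and give its members mean $\mu$. All other means are zero. For some $\epsilon>0$, the untruncated Stouffer statistic of a chosen node is below $(1-\epsilon)\sqrt{2\log(m/N)}$ with probability $1-o(1)$. The number of null nodes in its group above that value tends to infinity in probability.

Within a group, the posterior probability of being chosen increases with this statistic. So the posterior probability $w$ of the chosen node is $o_P(1)$. It follows that, for each $\delta>0$,
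\[
\delta\,\E Y_\delta\le\E\sum_i(1-l_i)I\{1-l_i>\delta\}=N\P(w>\delta)=o(N),
\]
where $Y_\delta$ is defined with $p=1$. Then \eqref{eq:bayes} gives $\limsup\Pow^*\le\alpha$ as before. Rejecting everything with probability $\alpha$ attains this value.
\end{proof}

\subsection{Proofs of lemmas}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
(a) Let $x_*=\sup\{x\ge0:x\le g(x)\}$. If $\xi\le g(\xi)$, then $\xi\le x_*\le g(\xi)$. So the expectation is at most $\P(\xi\le x_*)/x_*\le1$.

(b) Put $x=\E X(t)$. By Chernoff's bound, the tail of $X(t)$ beyond $y$, on the side away from $x$, has probability at most $\exp[-\{y\log(y/x)-y+x\}]\le\exp\{-(\sqrt y-\sqrt x)^2\}$. This gives the first claim. Suppose that $X(t)=j$ and $\sqrt j>\sqrt{\E X(t)}+\sqrt\lambda$. Then $X(t_j)\ge j$, where $t_j$ is a fixed point with $\sqrt{\E X(t_j)}=\sqrt j-\sqrt\lambda$. This event has probability at most $e^{-\lambda}$. Sum over $j=1,\dots,k$, and treat downward deviations in the same way for $j=0,\dots,k-1$.
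\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:screen}}]
On the layers $\ell\le\ell_0$, every node is entirely null or entirely alternative. For a given layer and fold, the node p-values are independent, and those of null nodes are super-uniform. Let $W_{\ell j}$ be the total size of the selected null nodes. The total selected size is at most $W_{\ell j}+N$, and by \eqref{eq:screen} it is at least $m\hat t/q$. Lemma~\ref{lem:basic}(a) gives $\E\{W_{\ell j}/(W_{\ell j}+N)\}\le q$. By subadditivity, $W=\sum_{\ell\le\ell_0}\sum_jW_{\ell j}$ satisfies $\E\{W/(W+N)\}\le1/J$. Hence $|U^{(\ell_0)}\cap\Omega_0|\le W=o_P(N)$.

By (C2), we can choose $\mu'\le\mu$ with $n\mu'^2=2(1+\epsilon)\log(m/N)$ for a fixed $\epsilon>0$. Then $\mu'=o(\sqrt{\log m})$. Let $A$ be a signal node on layer $\ell_0$, and let $A'=A\setminus I_j$. Since $A$ is an interval, $|A'|\ge\{1-o(1)\}n$. With $e_i=T_i-\theta_i$,
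\[
\frac1{\sqrt{|A'|}}\sum_{i\in A'}T_i^\circ\ge\mu'\sqrt{|A'|}+\frac1{\sqrt{|A'|}}\sum_{i\in A'}e_i-\frac1{\sqrt{|A'|}}\sum_{i\in A'}(\mu'+e_i-c_{k_0})_+.
\]
The last term has mean at most $m^{-1/2+o(1)}$, because $c_{k_0}\sim\sqrt{2\log m}$. Put $t=qN/(2m)$. Then $\bar\Phi^{-1}(t)\sim\sqrt{2\log(m/N)}$, so $\P(P_A>t)\le m^{-\delta}$ for some $\delta>0$ and all large $m$. By Markov's inequality, the total size of the signal nodes with $P_A>t$, summed over all folds, is $o_P(N)$. When it is at most $N/2$, \eqref{eq:screen} gives $\hat t\ge t$ in every fold. Hence $|\Omega_1\setminus U^{(\ell_0)}|=o_P(N)$.
\end{proof}

Case B needs some properties of the function $u$ in \eqref{eq:kappa}. The facts about subharmonic functions used below can be found in \citet{ran95}.

\begin{lem}\label{lem:obstacle}
The function $u$ belongs to $\mathcal U$, and:
\begin{itemize}
\item[(a)] $0\le u(z)\le C\dist(z)^{1/2}$ when $\dist(z)\le1/2$;
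\item[(b)] $u(z)=\{\kappa+o(1)\}|\Im\sqrt z|$ as $z\to0$, where $\kappa_0\le\kappa\le4\kappa_0/\pi$ and $\kappa_0=2\cdot3^{-3/4}$;
\item[(c)] $u(z)=Q(z)$ when $\Re z\le-1/\sqrt2$.
\end{itemize}
\end{lem}

\begin{proof}
The function $\kappa_0|\Im\sqrt z|$ is subharmonic and is at most $\kappa_0\dist(z)^{1/2}\le Q(z)$. So it belongs to $\mathcal U$ and is a lower bound for $u$.

Let $x_0\ge0$ and $\varrho=3^{-1/4}$. On the disc $|z-x_0|\le\varrho^2$ we have $Q\le2/3$. Apply the maximum principle on the half-disc $\{|\zeta|<\varrho,\ \Im\zeta>0\}$. It gives, for every $v\in\mathcal U$,
\begin{equation}\label{eq:barrier}
v(x_0+\zeta^2)\le\frac4{3\pi}\arg\frac{\varrho+\zeta}{\varrho-\zeta}.
\end{equation}
This proves (a). The upper semicontinuous regularization of $u$ is subharmonic and at most $Q$, and by (a) it vanishes on $[0,\infty)$. So it belongs to $\mathcal U$ and equals $u$.

Near $0$ we have $u\le1/2\le Q$. Replacing $u$ by its Poisson integral in a small disc there that avoids $[0,\infty)$ gives another member of $\mathcal U$, which is at least $u$. Hence $u$ is harmonic near $0$ off the half-line. The function $u(\zeta^2)$ is thus harmonic in a small upper half-disc and vanishes continuously on its diameter. By reflection, $u(\zeta^2)=\{\kappa+O(|\zeta|)\}\Im\zeta$ there. The bounds on $\kappa$ follow from the lower bound above and from \eqref{eq:barrier}. This proves (b).

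For (c), fix $z_0$ with $\Re z_0\le-1/\sqrt2$, and put $\rho=|z_0|$. We exhibit a member of $\mathcal U$ that equals $Q$ at $z_0$. If $\rho\ge1$, take the tangent plane $(1-\rho^2)/2+\Re(\bar z_0z)$ of the convex function $Q$.

If $\rho<1$, put $\gamma=2\rho^2/(1+\rho^2)\in[2/3,1)$. Let $v(z)=Q(z_0)\Re\{(z/z_0)^\gamma\}$ in the sector $|\arg(z/z_0)|<\pi/(2\gamma)$, and let $v=0$ elsewhere. Then $v$ is subharmonic. The sector has half-angle at most $3\pi/4$, and $z_0$ makes a larger angle with the positive axis, so $v=0$ on $[0,\infty)$. We claim that
\[
v(z)\le Q(z_0)\{\dist(z)/\rho\}^\gamma\le Q(z).
\]
The first inequality is clear if $\Re z\le0$. If $z$ lies in the sector at an angle $\varphi<\pi/2$ from the positive axis, then it is within angle $\varphi$ of an edge of the sector. So $\cos\{\gamma\arg(z/z_0)\}\le\sin\varphi\le(\sin\varphi)^\gamma$, while $\dist(z)=|z|\sin\varphi$. The second inequality holds because the concave function $Q(z_0)(x/\rho)^\gamma$ is tangent to the convex function $(1+x^2)/2$ at $x=\rho$.
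\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hide}}]
Put $s=\log(1/\eta)\sim\log N$.

\textbf{Reduction to a test function.} Since $F_G\le\Phi$,
\begin{equation}\label{eq:Delta}
|F_{G'}(t)-F_G(t)|\le\Delta(t):=2\sqrt{\eta\,\Phi(t)}+\eta.
\end{equation}
At $t=-\sqrt s$ this gives $F_{G'}(t)\le4\Phi(t)$ for large $s$. For $x\ge0$ we also have $F_{G'}(t)\ge G'((-\infty,-x])\Phi(t+x)$ and $\Phi(t+x)\ge e^{x|t|-x^2/2}\Phi(t)$. Taking $x=s^{-1/4}$ shows that
\begin{equation}\label{eq:left}
G'((-\infty,-s^{-1/4}])=o(1).
\end{equation}

Let $\Psi$ be entire and nonnegative on $\mathbb R$, with $|\Psi(X+iY)|e^{-bY^2}$ bounded on $\mathbb C$ for some $b<1/2$. Define the bounded function $h(t)=\int\Psi(t+iY)\phi(Y)\,dY$. The planar Gaussian law is rotation invariant, so the mean value property gives $\int h(t)\phi(t-\theta)\,dt=\Psi(\theta)$. By Cauchy's theorem, for every real $X$,
\[
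h(t)=\frac1{\sqrt{2\pi}}\int\Psi(X+iY)\,e^{(X+iY-t)^2/2}\,dY.
\]
Differentiating in $t$ gives
\begin{equation}\label{eq:hprime}
|h'(t)|\le e^{(X-t)^2/2}\int|\Psi(X+iY)|\,|X+iY-t|\,\phi(Y)\,dY.
\end{equation}
Integration by parts and \eqref{eq:Delta} give $|\int\Psi\,dG'-\int\Psi\,dG|\le\int|h'|\Delta$.

In view of \eqref{eq:left}, it is enough to construct, for each small $\epsilon>0$, functions $\Psi$ with the following properties, where $\pi_\epsilon\to\pi_*$ as $\epsilon\to0$:
\begin{itemize}
\item[(i)] $\Psi(0)\ge1-o(1)$, and $\Psi(\theta)/\Psi(0)\ge1-o(1)$ uniformly on $[-s^{-1/4},0]$;
\item[(ii)] $\Psi(\theta)/\Psi(0)\le\pi_\epsilon e^{-\theta^2/4}+o(1)$ uniformly on $[\mu,\bar\mu]$;
\item[(iii)] $\int|h'|\Delta\to0$.
\end{itemize}

\textbf{Case A.} Put $y_N=d_N/\bar\mu^2$. Then $2y_N\log y_N=\log N/\bar\mu^2\to\infty$, so
\begin{equation}\label{eq:yN}
y_N\to\infty,\qquad y_N^{2d_N}=N,\qquad d_N=o(\log N).
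\end{equation}
Take $d=\lfloor(1-\epsilon)d_N\rfloor$. If $d_N$ has a finite limit and $\epsilon$ is small, then eventually $d=\lfloor d_N\rfloor$. Define
\[
\Lambda(\theta)=\frac{\bar\mu+\mu-2\theta}{\bar\mu-\mu},\qquad\Psi(\theta)=\Ch_d(\Lambda(\theta))^2e^{-\theta^2/4}.
\]
Properties (i) and (ii) hold because $|\Ch_d|\le1$ on $[-1,1]$ and $\Ch_d(x)=\cosh(d\arccosh x)$ on $[1,\infty)$. For complex arguments, $|\Ch_d(x)|\le(2|x|+1)^d$, and
\[
2|\Lambda(\theta)|+1\le C(1+|\theta|/\bar\mu)\le C\sqrt{y_N}\,\big(1+|\theta|/\sqrt{d_N}\big).
\]
Also $(1+|\theta|/\sqrt{d_N})^{2d}\le\exp(8d_N+|\theta|^2/8)$. By \eqref{eq:yN},
\[
|\Psi(X+iY)|\le N^{(1-\epsilon)/2+o(1)}\exp(-X^2/8+3Y^2/8).
\]
Taking $X=t$ in \eqref{eq:hprime} gives $\int|h'|\le N^{(1-\epsilon)/2+o(1)}$. Since $\Delta\le3\sqrt\eta$, (iii) follows.

\textbf{Case B: an entire function.} We may assume $\mu s^{3/2}\to\omega<\infty$. Indeed, if the limit is infinite, we replace $\mu$ by $\omega s^{-3/2}$ and let $\omega\to\infty$ at the end. Put $\sigma=(1-\epsilon)s/2$ and $\beta=(1-\epsilon)\kappa$.

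By Lemma~\ref{lem:obstacle}(b), we can choose $\rho<1/20$ such that $u(z)\ge(1-\epsilon/2)\kappa|\Im\sqrt z|$ for $|z|\le2\rho$. For small $\delta\in(0,1)$, the function $(\epsilon\kappa/2)|\Im\sqrt z|+\delta\Re z$ has a positive minimum $2\delta'$ on the annulus $\rho\le|z|\le2\rho$. The entire function
\[
f_0(z)=\cos(\sigma\beta\sqrt z)\,e^{-\sigma\delta z}
\]
satisfies $|f_0(z)|\le\exp\{\sigma(\beta|\Im\sqrt z|-\delta\Re z)\}$. Hence $|f_0|\le e^{\sigma(u-2\delta')}$ on the annulus, and $|f_0|\le e^{\sigma/2}$ for $|z|\le2\rho$.

Define
\[
v(z)=u(z)-(\Re z+1/\sqrt2)_-^2,\qquad Q_1(z)=Q(z)-(\Re z+1/\sqrt2)_-^2.
\]
The subtracted term has Laplacian $2I\{\Re z<-1/\sqrt2\}$. By Lemma~\ref{lem:obstacle}(c), $u$ has Laplacian $2$ on that half-plane. So $v$ is subharmonic, and $v\le Q_1$. Note that $Q_1(x+iy)=Q_1(x)+y^2/2$, and that $Q_1(x)\le1$ for real $x$.

We use the following theorem \citep[Theorem~4.4.2]{hor90}. If $V$ is subharmonic on $\mathbb C$ and $\int|H|^2e^{-V}<\infty$, then $\bar\partial g=H$ has a solution with $\int|g|^2e^{-V}(1+|z|^2)^{-2}\le\int|H|^2e^{-V}$. Let $0\le\chi\le1$ be smooth, equal to $1$ for $|z|\le\rho$ and to $0$ for $|z|\ge2\rho$. Take $V=2\sigma v$ and $H=f_0\bar\partial\chi$. Then $f=\chi f_0-g$ is entire, and
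\begin{equation}\label{eq:dbar}
\int|g|^2e^{-2\sigma v}(1+|z|^2)^{-2}\le Ce^{-4\sigma\delta'}.
\end{equation}

The squared modulus of a holomorphic function is at most its average over a disc. We use this three times.
\begin{itemize}
\item By Lemma~\ref{lem:obstacle}(a), there is $\rho'<\rho/2$ such that $v\le\delta'$ when $\dist(z)\le2\rho'$. The function $g$ is holomorphic for $|z|<\rho$. Discs of radius $\rho'$ and \eqref{eq:dbar} give
\begin{equation}\label{eq:near}
\sup_{|z|\le\rho'}|f(z)-f_0(z)|\le Ce^{-\sigma\delta'}.
\end{equation}
\item On a thin enough fixed neighborhood of $[\rho',\infty)$, the function $\chi f_0$ tends to zero uniformly, and $v\le\delta'$. Discs of a small fixed radius give
\begin{equation}\label{eq:far}
\sup_{x\ge\rho'}|f(x)|/(1+x^2)\to0.
\end{equation}
\item Everywhere, $|\chi f_0|\le e^{\sigma Q_1}$ and $|\nabla Q_1(z)|\le C(1+|z|)$. Discs of radius $1/s$ give
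\begin{equation}\label{eq:global}
|f(z)|\le Cs\exp\{\sigma Q_1(z)+C|z|\}.
\end{equation}
\end{itemize}

\textbf{Case B: the test function.} With $z=x+iy=(\theta-\mu)/\sqrt s$, define
\[
\Psi(\theta)=f(z)\,\overline{f(\bar z)}\,e^{-2z^2}.
\]
This function is entire and nonnegative on $\mathbb R$. For real $z\le0$, $f_0(z)=\cosh(\sigma\beta\sqrt{|z|})e^{\sigma\delta|z|}$ increases with $|z|$. So \eqref{eq:near} gives (i), and
\[
\Psi(0)\to\cosh^2\{(1-\epsilon)^2\kappa\sqrt\omega/2\}=:1/\pi_\epsilon.
\]
For real $z\ge0$ we have $|f_0(z)|\le e^{-\sigma\delta z}$. By \eqref{eq:near} and \eqref{eq:far}, $\Psi\le1+o(1)$ on $[\mu,s^{-1/4}]$, and $\Psi=o(1)$ uniformly beyond it. This gives (ii).

By \eqref{eq:global},
\[
|\Psi(\theta)|\le Cs^2\exp\big[(1-\epsilon)s\{Q_1(x)+y^2/2\}-x^2+3y^2\big].
\]
So $\Psi$ has the growth required in the reduction when $s$ is large. Put $t=\mu+\sqrt s\,\tau$ and $X=\mu+\sqrt s\,x$ in \eqref{eq:hprime}. For every real $x$,
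\[
|h'(t)|\le Cs^{5/2}(1+|x-\tau|)\exp\big\{(1-\epsilon)sQ_1(x)+s(x-\tau)^2/2-x^2\big\}.
\]
Since $\mu\sqrt s\to0$ and $\Phi(t)\le e^{-t_-^2/2}$, we have
\[
\Delta(t)\le C\exp\big[-s\min\{1/2+\tau_-^2/4,\ 1\}\big].
\]
For $-\sqrt2\le\tau\le0$ choose $x=\tau/2$, so that $Q_1(x)=1/2+\tau^2/8$. For all other $\tau$ choose $x=\tau$. Then $Q_1(x)=1/2$ if $\tau>0$, and $Q_1(x)\le1$ if $\tau<-\sqrt2$. In all three ranges,
\[
|h'(t)|\Delta(t)\le Cs^{5/2}e^{-\epsilon s/2}(1+|\tau|)e^{-\tau^2/4}.
\]
Integrating proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:decoy}}]
In Cases A and B, put $\eta=1/(N\log N)$. We will find $G$ on $[\mu,\bar\mu]$ and $G'$ on $[0,\infty)$ such that
\begin{equation}\label{eq:goal}
\pi_m:=G'(\{0\})\to\pi_*,\qquad\int\frac{(f_{G'}-f_G)^2}{f_G}\le\eta.
\end{equation}
This is enough, with $f'=f_{G'}$. Indeed, $N\eta\to0$ gives the claim about products. The $\chi^2$ divergence also bounds $\int(\sqrt{f_{G'}}-\sqrt{f_G})^2$, and hence $\sup_t(\sqrt{F_{G'}(t)}-\sqrt{F_G(t)})^2$. So Lemma~\ref{lem:hide} gives $\pi_m\le\pi_*\int e^{-\theta^2/4}\,dG+o(1)$. As $\pi_*>0$, this forces $G$ to converge weakly to $\delta_0$. Therefore $\int|f'-\phi|\to0$.

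\textbf{Case A.} We use the extrapolation design of \citet{hl64}. Let $x_0<\dots<x_{2d}$ be the points of $[\mu,\bar\mu]$ with $\Ch_{2d}(\Lambda(x_j))=(-1)^j$. If $d=0$, take $x_0=\mu$. The Lagrange weights $w_j=\prod_{k\ne j}x_k/(x_k-x_j)$ have signs $(-1)^j$. They satisfy $\sum_jw_jP(x_j)=P(0)$ for all polynomials $P$ of degree at most $2d$. Taking $P=1$ and $P=\Ch_{2d}\circ\Lambda$ gives
\[
W:=\sum_j(w_j)_+=\frac{1+\Ch_{2d}(\Lambda(0))}2=\Ch_d(\Lambda(0))^2.
\]
The distributions
\[
G=\frac1W\sum_j(w_j)_+\delta_{x_j},\qquad G'=\frac1W\Big\{\delta_0+\sum_j(w_j)_-\delta_{x_j}\Big\}
\]
have the same first $2d$ moments.

If $d_N\to\infty$, take $d=\lceil(1+\epsilon)d_N\rceil$ and put $b=1$. If $d_N$ has a finite limit, take $d=\lfloor d_N\rfloor$ and add one more interpolation point $b\bar\mu$, with $b>1$ fixed. Its weight is negative, and the other weights are multiplied by factors in $[1,b/(b-1)]$. The same formulas then give distributions with $2d+1$ equal moments. The distribution $G$ is still supported on $[\mu,\bar\mu]$, and $W$ grows by a factor of at most $b/(b-1)$.

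In both situations, $G$ and $G'$ live on $[0,b\bar\mu]$ and share their first $k-1$ moments, where $k\ge2(1+\epsilon)d_N$ for a small $\epsilon>0$. We apply the usual moment-matching bound \citep{cl11}. Translate both distributions so that $G$ has mean zero. Jensen's inequality gives $f_G\ge e^{-b^2\bar\mu^2/2}\phi$. The Hermite expansion and \eqref{eq:yN} then give
\[
\int\frac{(f_{G'}-f_G)^2}{f_G}\le4e^{b^2\bar\mu^2/2}\sum_{j\ge k}\frac{(b\bar\mu)^{2j}}{j!}\le4e^{3b^2\bar\mu^2/2}\Big(\frac{2b^2}{y_N}\Big)^k\le N^{-1-\epsilon+o(1)}.
\]
To obtain \eqref{eq:goal}, let $\epsilon\to0$ slowly in the first situation, and let $b\to\infty$ slowly in the second.

\textbf{Case B.} Put $s=\log(1/\eta)$ and $\omega=\lim\mu s^{3/2}<\infty$. Translate by $-\mu$, so that signals lie in $[0,\infty)$ and the null mean is $-\mu$. Let $G_0$ be the standard exponential distribution, and put $w=f_{G_0}$. Integrating over $\theta\in[t_+,t_++1]$ shows that $1/w(t)\le C\exp(t_-^2/2+|t|)$. Write $\|k\|^2=\int|k|^2/w$. Completing the square gives, for complex $\theta$,
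\begin{equation}\label{eq:kernel}
\|\phi(\cdot-\theta)\|\le C\exp\{\dist(\theta)^2/2+|\Re\theta|\}.
\end{equation}
Fix $p\in(0,\pi_*)$ and put $\delta_s=\sqrt{\eta/s}$. Let $\mathcal K$ be the convex set of functions
\[
p\,\phi(\cdot+\mu)+(1-p)f_{G_2}-f_{G_1},
\]
where $G_1$ and $G_2$ are finitely supported distributions on $[0,\infty)$. We claim that, for large $m$, some member of $\mathcal K$ has norm below $\delta_s$.

Suppose that this fails along a subsequence. Separation in Hilbert space gives a real function $h$ with $\int h^2w=1$ and $\int hk\ge\delta_s$ for all $k\in\mathcal K$. The entire function $\psi(\theta)=\int h(t)\phi(t-\theta)\,dt$ is bounded by the right side of \eqref{eq:kernel}, and
\[
p\,\psi(-\mu)+(1-p)\psi(\theta_2)-\psi(\theta_1)\ge\delta_s\qquad\text{for all }\theta_1,\theta_2\ge0.
\]
So $\psi$ is bounded on $[0,\infty)$. Let $A-D$ and $A+D$ be its infimum and supremum there. Then
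\begin{equation}\label{eq:sep}
p\,\{\psi(-\mu)-A\}\ge(2-p)D+\delta_s.
\end{equation}
Since $|A-\psi(0)|\le D$ and $p<2-p$, this implies $|A|\le C$. Define
\[
f(\theta)=e^{-\theta}\,\frac{\psi(\theta)-A}{D+\delta_s/2}.
\]
Then $|f|\le1$ on $[0,\infty)$, and $f(-\mu)\ge(2-p)/p$ by \eqref{eq:sep}. By \eqref{eq:kernel},
\[
\log|f(\sqrt s\,z)|\le sQ(z)+2\sqrt s\,(\Re z)_-+C\log s\le s'Q(z),\qquad s'=s+C\sqrt s.
\]
Thus $(s')^{-1}\log|f(\sqrt s\,z)|$ belongs to $\mathcal U$, and is at most $u(z)$.

Put $g_s(\zeta)=f(s^{-3/2}\zeta^2)$. By Lemma~\ref{lem:obstacle}(b),
\[
\log|g_s(\zeta)|\le s'u(\zeta^2/s^2)\longrightarrow\kappa|\Im\zeta|
\]
uniformly on compact sets. By Montel's theorem, a subsequence of $g_s$ converges locally uniformly to an entire function $g$. This function is real on $\mathbb R$ and satisfies $|g(\zeta)|\le e^{\kappa|\Im\zeta|}$ and $g(i\sqrt\omega)\ge(2-p)/p$.

The Duffin--Schaeffer inequality \citep[Section~6.2]{boas54} states that an entire function of exponential type at most $\kappa$, real and bounded by $1$ in modulus on $\mathbb R$, satisfies $|g(x+iy)|\le\cosh(\kappa y)$. Hence
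\[
p\ge\frac2{1+\cosh(\kappa\sqrt\omega)}=\pi_*.
\]
This contradiction proves the claim.

Take $G_1$ and $G_2$ from the claim, and set
\[
G=\Big(1-\frac1s\Big)G_1+\frac1sG_0,\qquad G'=\Big(1-\frac1s\Big)\{p\,\delta_{-\mu}+(1-p)G_2\}+\frac1sG_0.
\]
Since $f_G\ge w/s$, the $\chi^2$ divergence is at most $s\delta_s^2=\eta$. Translate back and let $p\uparrow\pi_*$ slowly. This gives \eqref{eq:goal}.

\textbf{Case C.} Here $\pi_*>0$ implies $\mu\to0$. Take $G=\delta_\mu$, $t_0=-\sqrt{2\log N}$ and $p=e^{\mu t_0-\mu^2/2}$, so that $p\to\pi_*$. For $t\ge t_0$ we have $\phi(t-\mu)\ge p\phi(t)$. Hence $\max\{\phi(t-\mu),p\phi(t)\}$ has integral $1+\epsilon_m$, with $0\le\epsilon_m\le\Phi(t_0)=o(1/N)$. Let $f'$ be this function divided by $1+\epsilon_m$, and put $\pi_m=p/(1+\epsilon_m)$. Then $f'\ge\pi_m\phi$ and $\int|f'-f_G|=o(1/N)$, which gives all the claims.
\end{proof}

\end{document}
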